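# Short Proofs of the Minimax Bounds for Estimating Missing Mass

Claude

*Autonomous unpublished manuscript*

***Abstract*—How accurately can $n$ independent draws predict the total probability of the symbols they miss? Acharya, Bao, Kang, and Sun placed the minimax mean squared error (MSE) between $0.570\ldots/n$ and $0.608\ldots/n$, up to $o(1/n)$. We give short, self-contained proofs of both parts of their theorem:**

1) **The Good-Turing estimator has worst-case MSE $\frac{0.608\ldots}{n}+o\left(\frac1n\right)$, attained on uniform distributions.**
2) **Over uniform distributions the minimax MSE is $\frac{0.570\ldots}{n}+o\left(\frac1n\right)$, attained by maximum likelihood.**

**The first part reduces to Jensen's inequality. The second rests on one exact identity, obtained by deleting an unseen symbol from the support. A companion identity gives a short proof of the recent theorem of Yi and You that Good-Turing is asymptotically minimax.**

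## I. Introduction

After a sample has been collected, how likely is one more observation to be something new? This probability is the missing mass. It measures, for instance, how much of a language a corpus fails to cover. We revisit the sharp constants in the error of estimating it.

### A. Problem Set Up

Let $X_1^n=X_1,\ldots,X_n$ be independent draws from an unknown distribution $p$ on $\mathbb N$. The missing mass is

$$M_0\stackrel{\text{def}}{=}\sum_i p_i\,\mathbb I\{i\text{ does not occur in }X_1^n\}.$$

An estimator is a map $M:\mathbb N^n\to[0,1]$, which may use independent randomness. For a class $\mathcal P$ of distributions, write

$$R(M,p)=\mathbb E\left[(M-M_0)^2\right],\qquad R(M,\mathcal P)=\sup_{p\in\mathcal P}R(M,p),\qquad R^*(\mathcal P)=\inf_M R(M,\mathcal P).$$

The classes of interest are $\Delta$, all distributions on $\mathbb N$, and $\mathcal U$, the uniform distributions on finite subsets of $\mathbb N$.

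## II. Known Results and Our Contributions

The Good-Turing estimator $M^{\mathtt{GT}}$ was introduced in [1]. Esty [2] compared it with the best estimator for equally likely symbols. Rajaraman, Thangaraj, and Suresh [3] showed that $nR^*(\Delta)$ asymptotically lies between $0.25$ and $0.6179$. Acharya, Bao, Kang, and Sun [4] narrowed this to

$$\frac{\alpha_u}{n}+o\left(\frac1n\right)\le R^*(\Delta)\le\frac{\alpha_{\mathtt{GT}}}{n}+o\left(\frac1n\right),\tag{1}$$

where

$$\alpha_{\mathtt{GT}}=\max_{y\in[0,1]}y(1-y-\log y)=0.608\ldots,$$

$$\alpha_u=\max_{x\in[0,1]}f(x)=0.570\ldots,\qquad f(x)=\frac{xe^{-x}(1-e^{-x})^2}{1-e^{-x}-xe^{-x}}.$$

They identified the two sides of (1) with $R^*(\mathcal U)$ and $R(M^{\mathtt{GT}},\Delta)$. Skorski [5] gave a full proof of the Good-Turing part, with error $O(n^{-2})$ and for every alphabet size. Recently, Yi and You [6] showed that the upper bound in (1) is tight. They also determined the risk for nearly uniform classes, with $\mathcal U$ as a special case.

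### A. Why another proof?

The existing arguments have three demanding steps.

*Finding the worst distribution for Good-Turing.* The proceedings paper [4] appeals to Lagrange multipliers. The proof in [5] uses Karush–Kuhn–Tucker conditions to reach a six-variable program, relaxes it to two variables, bounds the relaxation gap, and passes to infinite alphabets. For fixed $n$, [6] quotes the result. We replace the optimization by one use of Jensen's inequality.

*The lower bound for $\mathcal U$.* The argument outlined in [4] reduces to a sufficient statistic, builds a prior, and approximates its Bayes estimator by maximum likelihood. The argument in [6] proves an information bound in a Poisson mixture and transfers it to fixed $n$. We apply Cauchy–Schwarz to an exact identity. No posterior, sufficiency reduction, or Poisson model is needed.

*The risk of maximum likelihood.* The analysis in [4] expands the root of an approximate likelihood equation. We apply the mean value theorem to the exact likelihood conditions, and read the required variance off the same identity.

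### B. Results

We prove the two theorems of [4]. The estimators are defined in Section III.

**Theorem 1.** *Both $R(M^{\mathtt{GT}},\Delta)$ and $R(M^{\mathtt{GT}},\mathcal U)$ equal $\alpha_{\mathtt{GT}}/n+O(n^{-2})$.*

**Theorem 2.** *Both $R(M^{\mathtt{ML}},\mathcal U)$ and $R^*(\mathcal U)$ equal $\alpha_u/n+o(1/n)$.*

Since $R^*(\mathcal U)\le R^*(\Delta)\le R(M^{\mathtt{GT}},\Delta)$, they imply (1). Theorem 1 is proved in Section IV, and Theorem 2 in Sections V and VI.

Section VII is a supplement. It uses the same strategy to recover the unrestricted constant of [6], though not their results on nearly uniform classes.

**Theorem 3.** $R^*(\Delta)=\alpha_{\mathtt{GT}}/n+O(n^{-5/4})$.

Several ingredients come from earlier work. The moment expansion in Section IV is that of [3], and its exponential form appears in [4], [5]; we rederive both. The Jensen step is akin to the short pointwise bound given for Poisson sampling in [6, Sec. 2.1]. Lemma 1 uses the standard coupling for empty urns (see [7]). Section VI combines a bound of Hammersley–Chapman–Robbins type [8], [9] with an idea of Hodges and Lehmann [10]: a bias that stays small cannot keep decreasing quickly. The likelihood conditions in Section V are also used in [4], which credits [11]. Distributions with a diffuse component, as in Section VII, were used for a lower bound in [3].

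## III. Preliminaries and the Estimators

Throughout, $n\ge3$ and the constants in $O(\cdot)$ are absolute. Let $\Phi_1$ count the symbols seen exactly once in $X_1^n$, and let $m$ count the distinct symbols.

The *pattern* of a sample is the partition of its positions according to equal values. Under a uniform distribution on $k$ symbols, a given pattern with $m$ blocks has probability

$$L(k)=k(k-1)\cdots(k-m+1)/k^n.$$

**Definition 1.** The Good-Turing and maximum likelihood estimators are

$$M^{\mathtt{GT}}=\frac{\Phi_1}{n},\qquad M^{\mathtt{ML}}=1-\frac m{\hat k}.$$

Here $\hat k\ge m$ is any integer maximizing $L$ if $m<n$, and $\hat k=\infty$ if $m=n$.

Fix an integer $N$. For $k\le N$, let $\mathbb E_k$ refer to choosing a uniformly random $k$-subset $S$ of $\{1,\ldots,N\}$ and then sampling uniformly from $S$. The law of $m$ does not depend on $N$ or $S$, and $M_0=1-m/k$. With $q=1-1/k$,

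$$\mu_k\stackrel{\text{def}}{=}\mathbb E_k[M_0]=q^n,\qquad d_k\stackrel{\text{def}}{=}\mathbb E_k[m]=k(1-\mu_k)=\sum_{j=0}^{n-1}q^j.\tag{2}$$

Accordingly, set $\mu_\infty=1$ and $d_\infty=n$. Subtracting consecutive values gives

$$(d_k-d_{k-1})+k(\mu_k-\mu_{k-1})=1-\mu_{k-1}.\tag{3}$$

In particular, $d_k-d_{k-1}\le1$.

Both halves of Theorem 2 rest on the following identity.

**Lemma 1.** *For $2\le k\le N$ and every bounded, possibly randomized, function $T$ of $X_1^n$,*

$$\operatorname{Cov}_k(m,T)=k\mu_k\left(\mathbb E_k[T]-\mathbb E_{k-1}[T]\right).$$

*Proof.* Take one more draw $X_{n+1}$, and let $A$ be the event that it does not occur in $X_1^n$. Given $S$ and $X_{n+1}$, the event $A$ has probability $\mu_k$. Conditioning further on $A$ makes $X_1^n$ a uniform sample from $S\setminus\{X_{n+1}\}$, which is a uniformly random $(k-1)$-subset. Hence

$$\mathbb E_k[M_0T]=\mathbb E_k[\mathbb I_A\,T]=\mu_k\,\mathbb E_{k-1}[T].$$

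Now substitute $m=k(1-M_0)$. □

We also need the slope of $\mu_k$ against $d_k$. Let $\sigma(x)=x^2/(e^x-1-x)$, with $\sigma(0)=2$.

**Lemma 2.** *For $k,l\in\{1,2,\ldots,\infty\}$ there are numbers $s_{k,l}\in[0,3]$ with*

$$n(\mu_l-\mu_k)=s_{k,l}\,(d_l-d_k).$$

*If $n\to\infty$ and $k,l$ vary so that $\mu_k,\mu_l\to e^{-x}$, where $0\le x<\infty$, then $s_{k,l}\to\sigma(x)$.*

*Proof.* By (2) and Cauchy's mean value theorem, we may take $s_{k,l}=n^2q^{n-1}/\sum_{j=1}^{n-1}jq^{j-1}$ for some $q$ between $1-1/k$ and $1-1/l$. This is at most $n^2/\binom n2\le3$. If $q^n\to e^{-x}$, then convergence of Riemann sums gives

$$\frac1{s_{k,l}}=\frac1n\sum_{j=1}^{n-1}\frac jn\,(q^n)^{j/n-1}\longrightarrow\int_0^1te^{x(1-t)}\,dt=\frac1{\sigma(x)}.\qquad\square$$

Taking $T=m$ in Lemma 1, and then using (3) and Lemma 2, we get

$$\operatorname{Var}_k(m)=k\mu_k(d_k-d_{k-1})=\frac{n\mu_k(1-\mu_{k-1})}{n/k+s_{k-1,k}}.\tag{4}$$

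Therefore, if $n/k\to x\in[0,\infty)$,

$$\frac{\operatorname{Var}_k(m)}{n}\longrightarrow v(x)\stackrel{\text{def}}{=}\frac{e^{-x}(1-e^{-x})}{x+\sigma(x)}.\tag{5}$$

Since $x+\sigma(x)=x(e^x-1)/(e^x-1-x)$, for $x>0$ we have

$$f(x)=(x+\sigma(x))^2\,v(x)=\frac{e^{-2x}(1-e^{-x})^2}{v(x)}.\tag{6}$$

The upper bound will produce the first of these forms, and the lower bound the second.

Finally, $f$ extends continuously by $f(0)=f(\infty)=0$, and $\alpha_u$ is its maximum over all of $[0,\infty]$. Indeed,

$$(\log f)'(x)=\left(\frac1x-1\right)+\left(\frac2{e^x-1}-\frac x{e^x-1-x}\right)\le0\qquad\text{for }x\ge1,$$

because $2(e^x-1-x)\le x(e^x-1)$ term by term in the power series.

## IV. Performance of Good-Turing

We prove Theorem 1. For $t\in[0,1]$, the bound $(1-t)e^t\ge1-t^2$ and Bernoulli's inequality give $0\le e^{-nt}-(1-t)^n\le nt^2e^{-nt}$. Also, $t^ae^{-(n-2)t}=O(n^{-a})$ for $a=1,2,3$. So, uniformly in $t$ and for $r=0,1,2$,

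$$(1-t)^{n-r}=e^{-nt}+O(1/n),\qquad nt(1-t)^n=nte^{-nt}+O(1/n).\tag{7}$$

Put $c_j=\sum_{i\ne l}p_ip_l(1-p_i-p_l)^j$. Expanding $\Phi_1$ and $M_0$ as sums over symbols,

$$\begin{aligned}
\mathbb E[\Phi_1^2]&=n\sum_ip_i(1-p_i)^{n-1}+n(n-1)c_{n-2},\\
\mathbb E[\Phi_1M_0]&=nc_{n-1},\\
\mathbb E[M_0^2]&=\sum_ip_i^2(1-p_i)^n+c_n.
\end{aligned}$$

Hence

$$nR(M^{\mathtt{GT}},p)=\sum_ip_i\left[(1-p_i)^{n-1}+np_i(1-p_i)^n\right]-c_{n-2}+n(c_{n-2}-2c_{n-1}+c_n).$$

The last term is $n\sum_{i\ne l}p_ip_l(p_i+p_l)^2(1-p_i-p_l)^{n-2}=O(1/n)$. Apply (7) to the other terms, and complete the double sum with its diagonal $\sum_ip_i^2e^{-2np_i}=O(1/n)$. In terms of the random variable $Y=\exp(-np_{X_1})$, the result is

$$nR(M^{\mathtt{GT}},p)=\mathbb E[Y-Y\log Y]-(\mathbb E[Y])^2+O(1/n).\tag{8}$$

The function $y-y\log y$ is concave. By Jensen's inequality, with $y=\mathbb E[Y]$,

$$\mathbb E[Y-Y\log Y]-(\mathbb E[Y])^2\le y(1-y-\log y)\le\alpha_{\mathtt{GT}}.$$

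For the matching lower bound, let $y_*\in(0,1)$ attain $\alpha_{\mathtt{GT}}$, and let $p$ be uniform on $k_*=\lceil n/\log(1/y_*)\rceil$ symbols. Then $Y$ is the constant $e^{-n/k_*}=y_*+O(1/n)$, so (8) equals $\alpha_{\mathtt{GT}}+O(1/n)$. □

## V. Upper Bound on $R^*(\mathcal U)$

We show that $nR(M^{\mathtt{ML}},\mathcal U)\to\alpha_u$. By compactness of $[0,\infty]$, it suffices to prove that

$$n\,\mathbb E_k\left[(M^{\mathtt{ML}}-M_0)^2\right]\longrightarrow f(x)\tag{9}$$

along every sequence with $n\to\infty$ and $n/k\to x\in[0,\infty]$.

For $l\ge\max(m,2)$ we have $L(l-1)/L(l)=(l-m)/(l-d_l)$. Comparing $\hat k$ with its two neighbors gives $d_{\hat k}\le m\le d_{\hat k+1}$, and so

$$0\le m-d_{\hat k}\le1.$$

This also holds for $\hat k\in\{1,\infty\}$, where $m=d_{\hat k}$. Since $M^{\mathtt{ML}}\ge0$,

$$0\le\mu_{\hat k}-M^{\mathtt{ML}}=\frac{m-d_{\hat k}}{\hat k}\le\min\left(\frac1{\hat k},\,e^{-n/\hat k}\right)\le\frac{\log n}n.$$

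Let $Z=(m-d_k)/\sqrt n$. We have $\mu_{\hat k}-M_0=(\mu_{\hat k}-\mu_k)+(m-d_k)/k$, so Lemma 2 and the last two displays give

$$\sqrt n\,(M^{\mathtt{ML}}-M_0)=\left(\frac nk+s_{k,\hat k}\right)Z+O\left(\frac{\log n}{\sqrt n}\right).\tag{10}$$

It remains to take second moments.

1) **Case 1: $x=\infty$.** By (4), $\mathbb E_k[Z^2]\le(k/n)e^{-n/k}$; for $k=1$ we simply have $Z=0$. Thus $(n/k+3)^2\,\mathbb E_k[Z^2]\to0=f(\infty)$.

2) **Case 2: $x<\infty$.** Changing one of the $n$ independent draws changes $m$ by at most one. McDiarmid's inequality [12] for such functions states that $\Pr(|Z|>t)\le2e^{-2t^2}$. As $Z^2\le n$, the event $|Z|>\log n$ contributes $o(1)$ to the second moments of $Z$ and of (10). Off this event, Lemma 2 gives $|\mu_{\hat k}-\mu_k|=O(\log n/\sqrt n)$, and hence $s_{k,\hat k}\to\sigma(x)$ uniformly. By (5) and (6), the second moment of (10) tends to $(x+\sigma(x))^2v(x)=f(x)$.

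This proves (9). □

## VI. Lower Bound on $R^*(\mathcal U)$

Let $x\in(0,1]$ maximize $f$. Put $k_0=\lceil n/x\rceil$ and $N=k_0+\lceil n^{3/4}\rceil$. Let $M$ be any estimator. Since $\alpha_u<1$, we may assume $R(M,\mathcal U)\le1/n$.

The biases $b_k=\mathbb E_k[M]-\mu_k$ then satisfy $|b_k|\le n^{-1/2}$. Their increments over $k_0<k\le N$ sum to at least $-2n^{-1/2}$, so some $k$ in this range has

$$b_k-b_{k-1}\ge-2n^{-5/4}.$$

Fix this $k$ and apply Lemma 1 to $T=M+m/k$, which under $\mathbb E_k$ equals $M-M_0+1$. By (3),

$$\operatorname{Cov}_k(m,M-M_0)=\mu_k\left[1-\mu_{k-1}+k(b_k-b_{k-1})\right]\ge e^{-x}(1-e^{-x})-o(1).$$

Cauchy–Schwarz, (5), and (6) now give

$$nR(M,\mathcal U)\ge\frac{\operatorname{Cov}_k(m,M-M_0)^2}{\operatorname{Var}_k(m)/n}\ge\frac{e^{-2x}(1-e^{-x})^2}{v(x)}-o(1)=\alpha_u-o(1).$$

The $o(1)$ terms do not depend on $M$, because $n/k\to x$ uniformly over $k_0<k\le N$. Together with Section V, this proves Theorem 2 and completes the proof of (1). □

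## VII. Lower Bound on $R^*(\Delta)$

To prove Theorem 3, we vary the weight of a diffuse component instead of the support size. Let $n$ be large and $N=n^3$. Let $\lambda$ be uniform on $\{1,\ldots,N\}$, and let $u$ be uniform on a uniformly random $k_*$-subset of it, with $k_*$ as in Section IV. Write $\mathbb E_\theta$ for expectation over $u$ and a sample from

$$p_\theta=e^{-\theta}u+(1-e^{-\theta})\lambda,\qquad 0\le\theta\le1.$$

**Lemma 3.** *For every possibly randomized function $h$ of $X_1^n$ with $|h|\le1$,*

$$\frac{d}{d\theta}\,\mathbb E_\theta[M_0h]=\mathbb E_\theta\left[\left(\Phi_1+1-(n+1)M_0\right)h\right]+O(1/n).$$

*Proof.* Let $P_\theta(\pi)$ be the probability of a pattern $\pi$; it depends only on the block sizes. For a pattern $\pi$ of $n$ draws, let $\pi^+$ be $\pi$ with the block $\{n+1\}$ added. Given the pattern of a sample of any length, its blocks carry uniformly random distinct labels, by symmetry. So $\bar h(\pi)=\mathbb E_\theta[h\mid\pi]$ does not depend on $\theta$, and

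$$\mathbb E_\theta[M_0h]=\sum_\pi\bar h(\pi)P_\theta(\pi^+).$$

Since $dp_\theta/d\theta=\lambda-p_\theta$, the product rule gives

$$\frac d{d\theta}P_\theta(\pi^+)=\sum_{j=1}^{n+1}P_\theta^{(j)}(\pi^+)-(n+1)P_\theta(\pi^+),$$

where under $P^{(j)}_\theta$ the $j$th draw comes from $\lambda$.

That draw coincides with another with probability at most $n/N$. Treating it as always distinct therefore changes $\sum_j\sum_\pi\bar h(\pi)P^{(j)}_\theta(\pi^+)$ by $O(n^2/N)=O(1/n)$. After this change, $P^{(j)}_\theta(\pi^+)$ is zero unless $\{j\}$ is one of the $\Phi_1+1$ singleton blocks of $\pi^+$. In that case it equals $P_\theta(\pi)$, because removing $\{j\}$ from $\pi^+$ leaves the block sizes of $\pi$. Summing against $\bar h$ proves the lemma. □

*Proof of Theorem 3.* The upper bound is Theorem 1. For the lower bound, we may again take an estimator with $R(M,\Delta)\le1/n$. Put $h=M-M^{\mathtt{GT}}$ and $\psi(\theta)=\mathbb E_\theta[M_0h]$. Both estimators have risk $O(1/n)$, so $|\psi(\theta)|\le\mathbb E_\theta|h|=O(n^{-1/2})$.

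By the mean value theorem, $\psi'(\theta)=O(n^{-1/4})$ for some $\theta\in(0,n^{-1/4})$. At this $\theta$, Lemma 3 gives

$$n\,\mathbb E_\theta\left[(M^{\mathtt{GT}}-M_0)h\right]=\psi'(\theta)-\mathbb E_\theta[(1-M_0)h]+O(1/n)=O(n^{-1/4}).$$

Expanding $(M-M_0)^2=(M^{\mathtt{GT}}-M_0+h)^2$ and discarding $h^2$,

$$nR(M,\Delta)\ge n\,\mathbb E_\theta\left[(M^{\mathtt{GT}}-M_0)^2\right]-O(n^{-1/4}).$$

Under $p_\theta$, the variable $Y$ in (8) equals $y_*+O(\theta+1/n)$ with probability at least $1-\theta$. The right side is therefore $\alpha_{\mathtt{GT}}-O(n^{-1/4})$. □
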